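# ADMM-based Federated Learning without Isolatedness: Convexity Can Replace the Kurdyka–Łojasiewicz Property

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhou and Li proved that their federated algorithms CEADMM and ICEADMM converge as whole sequences when an accumulation point is isolated or the overall loss is strongly convex. If the overall loss is merely convex, the usual tools fail, because the local losses may be nonconvex and a convex function need not have the Kurdyka–Łojasiewicz (KL) property. This paper shows that, in finite dimensions, convexity and even local quasiconvexity can replace the KL property in the general convergence theory of descent methods. The key is a geometric theorem: a point that follows nested convex sets with a common point, using steps at most a fixed multiple of the shortest possible ones, travels a finite distance. As a result, CEADMM and ICEADMM converge with finite length under their original parameter conditions, for any number of local steps. So do cyclic block proximal-gradient, variable-metric and compressed-gradient methods on convex problems. In Hilbert space the statement for ADMM is false, even for weak convergence.

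## 1 Introduction

A federated algorithm is run to obtain a model, so it matters whether the model itself converges. Convergence of the loss does not settle this when minimizers are not unique, since the iterates might wander along the solution set forever.

Zhou and Li [1] introduced two algorithms, CEADMM and ICEADMM, in which clients perform $k_0$ primal and dual updates between communications. One of their aims was convergence under mild conditions, with nothing assumed about the individual clients beyond smoothness. When the overall loss $f$ is convex and has a bounded level set, they show that all accumulation points are optimal. For convergence of the whole sequence they also require isolatedness or strong convexity [1, Theorems 3.2 and 4.2, Corollaries 3.1 and 4.1].

We remove these extra requirements. The only structure available is a descent inequality and the convexity of the *sum* of the local losses. This leads to a question about descent methods in general: do sufficient decrease and convexity force the iterates to converge?

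### 1.1 Related work

**(a) ADMM-based learning.** When every local loss is convex and $k_0=1$, exact ADMM converges by monotone operator theory [2]. Related arguments allow a weakly convex term if another term compensates with enough strong convexity [3]. For general nonconvex terms, descent of the augmented Lagrange function gives stationarity of accumulation points [4], and semialgebraicity gives convergence of the sequence [5]. Later federated variants include [6, 7], and [8] studies federated optimization under a strong convexity assumption on the average.

**(b) Convergence of whole sequences.** There are two standard routes. The first is Fejér monotonicity, which is tied to one metric. It tolerates changes of metric only under conditions such as summable variation [9].

The second is the theory of Absil, Mahony and Andrews [10] and of Attouch, Bolte and Svaiter [11]. It covers any method with a sufficient decrease and a relative error bound, including block methods [12], but it requires the KL property. Bolte, Daniilidis, Ley and Mazet [13] constructed a smooth convex function on the plane without that property. Bolte and Pauwels [14] showed that exact line search and exact coordinate minimization can fail to converge on smooth convex functions.

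Convex problems have therefore been treated method by method; see [15] for a recent example. For cyclic block gradient descent, function values converge under convexity alone [16], while the results on iterates that we know use additional structure [12, 17].

**(c) Length of descent curves.** The closest work concerns self-contracted curves. Manselli and Pucci [18] proved that bounded steepest descent curves of quasiconvex functions on $\mathbb R^n$ have finite length. This was extended to all self-contracted curves, in Euclidean space [19] and in finite-dimensional normed spaces [20]. It applies to the exact proximal-gradient method [21]. A relaxed angle condition is studied in [22], where finite length is proved for a tolerance below $1/n$ and is shown to fail in $\mathbb R^3$ for a larger tolerance.

We borrow from this literature the idea of measuring progress along finitely many directions. Our sequences need not be self-contracted, and our hypotheses contain no small parameter.

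### 1.2 Our contributions

I) We prove that approximate projections onto nested convex sets in $\mathbb R^n$ have finite total length, for **every** fixed approximation factor (Theorem 3.1). The classical result is the case of factor one.

II) We deduce that the convergence theorem of [11] holds for every proper lower semicontinuous convex function that has a minimizer. Neither the KL property nor boundedness of the iterates is assumed (Corollary 3.1). A more general form allows nonmonotone methods and needs quasiconvexity only near one accumulation point (Theorem 3.3). To our knowledge, these results are new.

III) CEADMM and ICEADMM converge with finite length whenever $f$ is quasiconvex and has a minimizer (Theorem 4.1). The local losses may be nonconvex, and level sets may be unbounded. The best squared gradient norm then decays as $O(k_0^2/k^2)$, compared with $O(k_0/k)$ in [1], although our constant depends on $n$ (Theorem 4.2).

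IV) Dependence on the dimension is unavoidable. In Hilbert space, two-client ADMM can fail to converge weakly for a convex overall loss, however large the penalty is relative to the smoothness constants (Theorem 5.1).

### 1.3 Organization and notation

Section 2 recalls the problem and the algorithms. Section 3 presents the general theory, Section 4 applies it to ADMM, and Section 5 gives the counterexample. All theorems are proved in the Appendix.

We write $\|\cdot\|$ for the Euclidean norm, $\|x\|_H^2:=\langle Hx,x\rangle$, and $[m]:=\{1,\dots,m\}$. The convex hull of a set $A$ is $\operatorname{conv}A$. For a sequence, $\Delta x^k:=x^k-x^{k-1}$. The sequence has *finite length* if $\sum_k\|\Delta x^k\|<\infty$, and it then converges. A function $\psi$ is *quasiconvex* if every set $\{\psi\le\alpha\}$ is convex.

## 2 Federated Learning and ADMM

There are $m$ clients with losses $f_i:\mathbb R^n\to\mathbb R$ and weights $w_i>0$ that sum to one. The goal is to minimize $f:=\sum_iw_if_i$, or equivalently to solve
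$$\min_{y,x_1,\dots,x_m}\ \sum_{i=1}^m w_if_i(x_i)\quad\text{s.t.}\quad x_i=y,\ i\in[m].\tag{2.1}$$

**Assumption 2.1.** Each $\nabla f_i$ is Lipschitz continuous with constant $r_i>0$, and $f$ attains its minimum $f^*$ at some point $x^*$.

Let $X:=(x_1,\dots,x_m)$ and $\Pi:=(\pi_1,\dots,\pi_m)$. For penalties $\sigma_i>0$ with sum $\sigma$, the augmented Lagrange function is
$$\mathcal L(y,X,\Pi):=\sum_{i=1}^m\Big(w_if_i(x_i)+\langle x_i-y,\pi_i\rangle+\frac{\sigma_i}{2}\|x_i-y\|^2\Big).$$

### 2.1 Algorithmic framework

**Algorithm 1 (CEADMM and ICEADMM [1]).** Choose $X^0$, $\Pi^0$ and an integer $k_0\ge1$. For $k=0,1,2,\dots$, perform the following steps.

1. *Global aggregation.* If $k_0$ divides $k$, set $y^{k+1}=\frac1\sigma\sum_i(\sigma_ix_i^k+\pi_i^k)$. Otherwise there is no communication and $y^{k+1}=y^k$.
2. *Local primal update.* In CEADMM,
$$x_i^{k+1}=\operatorname{argmin}_x\ w_if_i(x)+\langle x,\pi_i^k\rangle+\tfrac{\sigma_i}{2}\|x-y^{k+1}\|^2 .$$
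ICEADMM solves the same problem with $f_i(x)$ replaced by $f_i(x_i^k)+\langle\nabla f_i(x_i^k),x-x_i^k\rangle+\frac12\|x-x_i^k\|_{H_i}^2$.
3. *Local dual update.* Set $\pi_i^{k+1}=\pi_i^k+\sigma_i(x_i^{k+1}-y^{k+1})$.

We use the parameter conditions of [1].

**Assumption 2.2.** For CEADMM, $\sigma_i>2w_ir_i$. For ICEADMM, $\sigma_i>3\sqrt2\,w_ir_i$ and $0\preceq H_i\preceq r_iI$, and for all $x,z$,
$$f_i(x)\le f_i(z)+\langle\nabla f_i(z),x-z\rangle+\tfrac12\|x-z\|_{H_i}^2 .$$

To treat both algorithms together, let $\alpha:=\max_i w_ir_i/\sigma_i$ and $\mathcal L^k:=\mathcal L(y^k,X^k,\Pi^k)$. For $k\ge1$ define
$$
\begin{aligned}
&\text{CEADMM:}&&\eta:=1-\alpha-2\alpha^2,&&\varphi^k:=\mathcal L^k,\\
&\text{ICEADMM:}&&\eta:=1-18\alpha^2,&&\varphi^k:=\mathcal L^k+\sum_i\frac{6w_i^2r_i^2}{\sigma_i}\|\Delta x_i^k\|^2 .
\end{aligned}
$$
Assumption 2.2 gives $\eta\in(0,1)$.

### 2.2 Stationary points

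**Definition 2.1.** A point $(y,X,\Pi)$ is stationary for (2.1) if $\sum_i\pi_i=0$ and, for every $i\in[m]$, $x_i=y$ and $\pi_i=-w_i\nabla f_i(x_i)$.

At such a point $\nabla f(y)=0$, so $y$ is optimal if $f$ is convex. As in [1], we write $\nabla F(X):=\sum_iw_i\nabla f_i(x_i)$.

## 3 Descent Sequences of Finite Length

### 3.1 A geometric theorem

The following result is the basis of the paper.

**Theorem 3.1.** For every $n\ge1$ and $c\in(0,1]$ there is a finite constant $\Gamma(n,c)$ with the following property. Suppose $u^*,u_0,\dots,u_N\in\mathbb R^n$ and $d_0,\dots,d_{N-1}\ge0$ satisfy, for every $k<N$,
$$\|u_{k+1}-u_k\|\le d_k,\qquad \operatorname{dist}\big(u_k,\operatorname{conv}\{u^*,u_{k+1},\dots,u_N\}\big)\ge c\,d_k.\tag{3.1}$$
Then
$$\sum_{k<N}d_k\le\Gamma(n,c)\,\|u_0-u^*\|.$$

For example, let $K_1\supseteq K_2\supseteq\cdots$ be convex sets containing $u^*$. Choose any $u_{k+1}\in K_{k+1}$ with $\|u_{k+1}-u_k\|\le c^{-1}\operatorname{dist}(u_k,K_{k+1})$. Then $\{u_k\}$ has finite length. When $c$ is small, the steps can be almost tangent to the sets and can lead away from $u^*$.

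The proof is an induction on $n$. Each point is separated from its successors by a hyperplane. On a stretch where the normals are almost orthogonal to one direction, we project that direction away. On the other stretches the normals span the space robustly, so a positive combination of them lies in a fixed finite set. Stretches with the same combined normal then give a telescoping sum.

### 3.2 Global convergence

Let $\psi:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ and $0<a\le b$. We consider points $z^t\in\mathbb R^n$, energies $E_t\in\mathbb R$ and numbers $\delta_t\ge0$ such that, for $t\ge1$,

- **(D1)** $\|z^t-z^{t-1}\|\le\delta_t$;
- **(D2)** $\psi(z^t)\le E_t\le E_{t-1}-a\delta_t^2$;
- **(D3)** $\psi(z)\ge E_t-b\delta_t^2-b\|z-z^t\|^2$ for all $z\in\mathbb R^n$.

Condition (D2) is sufficient decrease of an energy, so $\psi(z^t)$ itself need not be monotone. Condition (D3) plays the role of a relative error bound. The number $\delta_t$ may include the motion of auxiliary variables, such as local parameters.

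**Theorem 3.2.** Let $\psi$ be quasiconvex, let (D1)–(D3) hold for $t=1,\dots,T$, and let $z^*$ satisfy $\psi(z^*)\le E_T$. Then
$$\sum_{t=1}^T\delta_t\le C_0\big(\delta_1+\|z^0-z^*\|\big),$$
where $C_0$ depends only on $n$ and $b/a$.

The bound is uniform in $T$ and in $\psi$, which allows it to be localized.

**Theorem 3.3.** Let $\psi$ be lower semicontinuous and let (D1)–(D3) hold for all $t\ge1$. Then $\sum_t\delta_t<\infty$, and hence $\{z^t\}$ converges, in each of the following cases.

i) The function $\psi$ is quasiconvex and has a minimizer.

ii) The function $\psi$ is quasiconvex on some ball centred at an accumulation point of $\{z^t\}$.

For convex functions, the two standard hypotheses of [11] imply (D1)–(D3).

**Corollary 3.1.** Let $\psi$ be proper, lower semicontinuous and convex, with a minimizer. Suppose $\psi(z^0)<\infty$ and that, for some $a,b>0$ and all $t\ge1$,
$$\psi(z^t)+a\|\Delta z^t\|^2\le\psi(z^{t-1}),\qquad \operatorname{dist}(0,\partial\psi(z^t))\le b\|\Delta z^t\|.\tag{3.2}$$
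Then $\{z^t\}$ has finite length and converges to a minimizer of $\psi$.

**Remark 3.1.** Conditions (D1)–(D3) involve only distances and function values. Let $\Psi$ be a bijection of $\mathbb R^n$ such that $\Psi$ and $\Psi^{-1}$ are $\lambda$-Lipschitz. Then $\psi\circ\Psi^{-1}$, $\Psi(z^t)$ and $\lambda\delta_t$ satisfy the same conditions with constants $a/\lambda^2$ and $b\lambda^2$. Thus Theorem 3.3 also covers functions that become quasiconvex after a bi-Lipschitz change of variables. The algorithm does not need to know that change of variables.

### 3.3 Examples

Corollary 3.1 gives convergence of the iterates in both examples below whenever a minimizer exists.

**Example 3.1 (Block and variable-metric proximal-gradient methods).** Let $\psi(z)=p(z)+\sum_{j=1}^JR_j(z_j)$, where $p$ is convex with $r$-Lipschitz gradient and each $R_j$ is proper, lower semicontinuous and convex. Let $\rho_j$ be the Lipschitz constant of $\nabla_jp$ in block $j$. One iteration visits every block once, in any order. At the current point $\hat z$, it replaces block $j$ by
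$$\operatorname{argmin}_v\ R_j(v)+\langle\nabla_jp(\hat z),v\rangle+\tfrac12\|v-\hat z_j\|_M^2,\qquad (\rho_j/2+a)I\preceq M\preceq BI.$$
The matrix $M$ may change arbitrarily from one update to the next.

Optimality gives $-\nabla_jp(\hat z)-M\Delta z_j^t\in\partial R_j(z_j^t)$. By the subgradient inequality and smoothness, this update lowers $\psi$ by at least $a\|\Delta z_j^t\|^2$. The vectors $\nabla_jp(z^t)-\nabla_jp(\hat z)-M\Delta z_j^t$ form a subgradient of $\psi$ at $z^t$ of norm at most $(\sqrt J\,r+B)\|\Delta z^t\|$. Hence (3.2) holds. This covers cyclic coordinate gradient descent and, for $J=1$, forward–backward splitting with no condition on the variation of the metric.

**Example 3.2 (Compressed gradients).** Let $\psi$ be convex with $r$-Lipschitz gradient. Let $z^t=z^{t-1}-\gamma v^t$, where $0<\gamma<1/r$ and
$$\|v^t-\nabla\psi(z^{t-1})\|\le q\,\|\nabla\psi(z^{t-1})\|\quad\text{for a fixed }q<1 .$$
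Top-$K$ and scaled-sign compression of the gradient are of this form. We have $2\langle v^t,\nabla\psi(z^{t-1})\rangle\ge\|v^t\|^2$ and $(1-q)\|\nabla\psi(z^{t-1})\|\le\|v^t\|$. So (3.2) holds with $a=(1/\gamma-r)/2$ and $b=r+1/(\gamma(1-q))$.

## 4 Communication-Efficient ADMM

### 4.1 Global convergence

We measure the initial error by $R:=\|y^1-x^*\|+\sqrt{(\varphi^1-f^*)/\sigma}$.

**Theorem 4.1.** Let $\{(y^k,X^k,\Pi^k)\}$ be generated by CEADMM or ICEADMM under Assumptions 2.1 and 2.2. The whole sequence has finite length and converges to a stationary point of (2.1) in each of the following cases.

i) The function $f$ is quasiconvex. In this case
$$\sum_{k\ge1}\|y^{k+1}-y^k\|\le CR,$$
where $C$ depends only on $n$ and $\eta$. In particular, it does not depend on $m$ or $k_0$.

ii) The function $f$ is quasiconvex on some ball centred at an accumulation point of $\{y^k\}$.

**Corollary 4.1.** Under Assumptions 2.1 and 2.2, if $f$ is convex, then $y^k$ and all $x_i^k$ converge to the same minimizer of $f$.

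This removes both strong convexity and the bounded level set from the convergence statements in [1, Corollaries 3.1 and 4.1].

### 4.2 Complexity analysis

Finite length also yields a faster asymptotic rate.

**Theorem 4.2.** In case i) of Theorem 4.1, the following hold for all $k>2k_0$.

i) We have
$$\min_{1\le j\le k}\max\big\{\|\nabla F(X^j)\|^2,\|\nabla f(y^j)\|^2\big\}\le\Big(\frac{12\,\sigma CR\,k_0}{k}\Big)^2,$$
and the left-hand side is $o(1/k^2)$.

ii) If $f$ is convex, then $f(y^k)-f^*\le12\,\sigma C^2R^2k_0/k$, and $f(y^k)-f^*=o(1/k)$.

The constant $C$ from our proof grows extremely fast with $n$. These bounds therefore improve the order in $k$, but for moderate $k$ they do not replace the dimension-free bounds in [1, Theorems 3.3 and 4.3].

## 5 Effect of the Dimension

With convex local losses, standard ADMM converges weakly in Hilbert space. The next result shows that convexity of the sum alone does not suffice there.

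**Theorem 5.1.** Consider CEADMM with $m=2$, $k_0=1$ and $w_i=\sigma_i=1/2$. Fix any $r\in(0,1/2)$.

i) On $\mathbb R\times\ell_2$ there are losses $f_1,f_2$ with $r$-Lipschitz gradients, and an initial point, for which $\{y^k\}$ does not converge weakly. The function $f$ is convex, has a minimizer and has bounded level sets.

ii) There is $c_r>0$ with the following property. For every $n\ge2$ there are losses $f_1,f_2$ on $\mathbb R^n$ with $r$-Lipschitz gradients, and an initial point with $\|x_i^0\|,\|\pi_i^0\|\le1$, for which $\|\lim_ky^k\|\ge c_r\sqrt{n-1}$. The function $f$ is a convex quadratic minimized at $0$.

Thus any proof of Theorem 4.1 must use finite dimensionality.

## 6 Conclusion

In finite dimensions, sufficient decrease and a relative error bound force convergence on every convex function that has a minimizer. This settles the convergence of CEADMM and ICEADMM for convex and quasiconvex overall losses, and it applies to many other methods. We have not determined the true growth of $\Gamma(n,c)$, and our upper bound is probably far from it. It would also be useful to treat methods for which (D2) or (D3) holds only in expectation.

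## References

[1] S. Zhou and G. Y. Li. Communication-efficient ADMM-based federated learning. arXiv:2110.15318, 2021.

[2] J. Eckstein and D. P. Bertsekas. On the Douglas–Rachford splitting method and the proximal point algorithm for maximal monotone operators. *Math. Program.*, 55, 1992.

[3] K. Guo, D. Han and X. Yuan. Convergence analysis of Douglas–Rachford splitting method for "strongly + weakly" convex programming. *SIAM J. Numer. Anal.*, 55, 2017.

[4] M. Hong, Z.-Q. Luo and M. Razaviyayn. Convergence analysis of alternating direction method of multipliers for a family of nonconvex problems. *SIAM J. Optim.*, 26, 2016.

[5] G. Li and T. K. Pong. Global convergence of splitting methods for nonconvex composite optimization. *SIAM J. Optim.*, 25, 2015.

[6] S. Zhou and G. Y. Li. Federated learning via inexact ADMM. arXiv:2204.10607, 2022.

[7] H. Li, Q. Wang, X. Yan, C. Yan and D. Han. A multi-step inertial ADMM algorithm for federated learning. arXiv:2610.24536, 2026.

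[8] S. Dai and M. Yan. Federated optimization under averaged strong convexity assumption. arXiv:2611.39302, 2026.

[9] P. L. Combettes and B. C. Vũ. Variable metric forward–backward splitting with applications to monotone inclusions in duality. *Optimization*, 63, 2014.

[10] P.-A. Absil, R. Mahony and B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.*, 16, 2005.

[11] H. Attouch, J. Bolte and B. F. Svaiter. Convergence of descent methods for semi-algebraic and tame problems. *Math. Program.*, 137, 2013.

[12] J. Bolte, S. Sabach and M. Teboulle. Proximal alternating linearized minimization for nonconvex and nonsmooth problems. *Math. Program.*, 146, 2014.

[13] J. Bolte, A. Daniilidis, O. Ley and L. Mazet. Characterizations of Łojasiewicz inequalities: subgradient flows, talweg, convexity. *Trans. Amer. Math. Soc.*, 362, 2010.

[14] J. Bolte and E. Pauwels. Curiosities and counterexamples in smooth convex optimization. *Math. Program.*, 195, 2022.

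[15] M. Besançon and T. Q. Le. On the iterate convergence of AdaGrad for generalized smooth convex optimization. arXiv:2608.00482, 2026.

[16] A. Beck and L. Tetruashvili. On the convergence of block coordinate descent type methods. *SIAM J. Optim.*, 23, 2013.

[17] Z.-Q. Luo and P. Tseng. On the convergence of the coordinate descent method for convex differentiable minimization. *J. Optim. Theory Appl.*, 72, 1992.

[18] P. Manselli and C. Pucci. Maximum length of steepest descent curves for quasi-convex functions. *Geom. Dedicata*, 38, 1991.

[19] A. Daniilidis, G. David, E. Durand-Cartagena and A. Lemenant. Rectifiability of self-contracted curves in the Euclidean space and applications. *J. Geom. Anal.*, 25, 2015.

[20] E. Stepanov and Y. Teplitskaya. Self-contracted curves have finite length. *J. Lond. Math. Soc.*, 96, 2017.

[21] A. Böhm and A. Daniilidis. Ubiquitous algorithms in convex optimization generate self-contracted sequences. *J. Convex Anal.*, 29, 2022.

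[22] A. Daniilidis, R. Deville and E. Durand-Cartagena. Metric and geometric relaxations of self-contracted curves. *J. Optim. Theory Appl.*, 182, 2019.

[23] F. John. Extremum problems with inequalities as subsidiary conditions. In *Studies and Essays Presented to R. Courant*, Interscience, 1948.

[24] C. Gupta, S. Balakrishnan and A. Ramdas. Path length bounds for gradient descent and flow. *J. Mach. Learn. Res.*, 22, 2021.

## 7 Appendix

We use two standard facts about $\mathbb R^n$.

- **John's theorem [23].** Every convex body contains an ellipsoid whose dilation by the factor $n$ about its centre contains the body. Hence a compact convex set of width at least $\beta>0$ in every direction contains a closed ball of radius $\beta/(2n)$.
- **Volume bound.** A subset of a ball of radius $\rho$ with pairwise distances at least $s$ has at most $(1+2\rho/s)^n$ points. Hence the ball has an $s$-net of at most this size.

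### 7.1 Proofs of the results in Section 3

The induction needs a statement that tolerates small errors and has a stronger conclusion than finite length.

**Lemma 7.1.** For every $n\ge0$ and $c\in(0,1]$ there is $\varepsilon_n\in(0,c/2]$, depending only on $n$ and $c$, with the following property. Let $N\ge1$, let $u_0,\dots,u_N$ lie in an $n$-dimensional Euclidean space, and let $\tau_0<\dots<\tau_N$. Put $d_k:=\tau_{k+1}-\tau_k$ and $L:=\tau_N-\tau_0$. Suppose $h_0,\dots,h_{N-1}$ are affine functions with $\|\nabla h_k\|\le1$ such that, for all $k<N$,
$$\|u_{k+1}-u_k\|\le d_k,\qquad h_k(u_k)=c\,d_k,\qquad h_k(u_j)\le\varepsilon_n(\tau_j-\tau_k)\quad(k<j\le N).\tag{7.1}$$
Then $h_k(u_j)>\varepsilon_nL$ for some $j\le k<N$.

*Proof.* By (7.1), any pair with $h_k(u_j)>\varepsilon_nL$ automatically has $j\le k$.

For $n=0$ take $\varepsilon_0:=c/2$. The function $h_0$ is constant, so (7.1) would give $cd_0\le cd_0/2$. The hypotheses cannot hold, and the statement is vacuously true.

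Let $n\ge1$, assume the statement for $n-1$, and define
$$\beta:=\frac{\varepsilon_{n-1}}4,\qquad M:=\Big(\frac{17n}{\beta^2}\Big)^n,\qquad\varepsilon_n:=\frac{\beta}{28M}.$$
For an interval $I\subseteq\{0,\dots,N-1\}$ of integers, define its length by $|I|:=\sum_{k\in I}d_k$. Call $I$ *flat* if there is a unit vector $e$ with $|\langle\nabla h_k,e\rangle|\le\beta$ for all $k\in I$.

*Step 1: flat intervals.* We claim that every nonempty flat interval $I$ contains indices $j\le k$ with
$$h_k(u_j)\ge3\beta|I|.\tag{7.2}$$
Let $P$ be the orthogonal projection onto $e^\perp$. Put $\tilde u_j:=Pu_j$ and $\tilde h_k(u):=cd_k+\langle P\nabla h_k,u-\tilde u_k\rangle$ for $u\in e^\perp$. For $k\in I$ and any $j$,
$$|h_k(u_j)-\tilde h_k(\tilde u_j)|=|\langle\nabla h_k,e\rangle\langle e,u_j-u_k\rangle|\le\beta|\tau_j-\tau_k|.\tag{7.3}$$
Since $\varepsilon_n+\beta\le\varepsilon_{n-1}$, the projected steps indexed by $I$ satisfy (7.1) in dimension $n-1$. By induction, $\tilde h_k(\tilde u_j)>4\beta|I|$ for some $j\le k$ in $I$. Now (7.3) gives (7.2).

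*Step 2: blocks.* Starting from the left, repeatedly remove the shortest initial interval that is not flat. Call the removed intervals *blocks*. What remains is flat or empty. If its length is at least $L/2$, then (7.2) proves the lemma. So assume that the blocks have total length at least $L/2$.

Let $I$ be a block with last index $q$. If $d_q\ge|I|/2$, then $h_q(u_q)\ge c|I|/2\ge\beta|I|$. Otherwise $I\setminus\{q\}$ is flat and has length more than $|I|/2$, so (7.2) applies to it. In both cases there are $j(I),k(I)\in I$ with
$$h_{k(I)}(u_{j(I)})\ge\beta|I|.\tag{7.4}$$

*Step 3: rounding the normals.* Fix a $\beta^2/(4n)$-net $\mathcal N$ of the ball of radius $2$ about the origin. We can take it to have at most $(1+16n/\beta^2)^n\le M$ points.

Let $I$ be a block and let $Q:=\operatorname{conv}(\{0\}\cup\{\nabla h_k:k\in I\})$. Since $I$ is not flat, $Q$ has width more than $\beta$ in every direction. By John's theorem, the set $\nabla h_{k(I)}+\frac\beta2Q$ contains a closed ball of radius $\beta^2/(4n)$. This set lies in the ball of radius $2$, so it contains a point of $\mathcal N$. Hence there are $\lambda_k\ge0$ with $\sum_{k\in I}\lambda_k\le\beta/2$ such that
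$$G_I:=h_{k(I)}+\sum_{k\in I}\lambda_kh_k\quad\text{satisfies}\quad\nabla G_I\in\mathcal N.$$
The function $G_I$ is a nonnegative combination of the $h_k$, $k\in I$, with total weight at most $2$. For $k\in I$ we have $h_k(u_{j(I)})\ge-\|u_{j(I)}-u_k\|\ge-|I|$. Together with (7.4), this gives
$$G_I(u_{j(I)})\ge\tfrac\beta2|I|.\tag{7.5}$$

*Step 4: telescoping.* By the pigeonhole principle, there are blocks $I_1<\dots<I_s$ of total length at least $L/(2M)$ whose functions $G_l:=G_{I_l}$ have the same gradient. Put $p_l:=u_{j(I_l)}$. Let $T_l$ be the length of the smallest interval containing $I_l\cup I_{l+1}$. Each index lies in at most two of these intervals, so $\sum_{l<s}T_l\le2L$.

The index $j(I_{l+1})$ exceeds every index in $I_l$. Thus (7.1) gives $G_l(p_{l+1})\le2\varepsilon_nT_l$. The difference $G_{l+1}-G_l$ is constant. Evaluating it at $p_{l+1}$ and using (7.5), we obtain
$$G_{l+1}-G_l\ge\tfrac\beta2|I_{l+1}|-2\varepsilon_nT_l .$$
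Adding these inequalities to (7.5) for $I_1$ yields
$$G_s(p_1)\ge\frac\beta2\sum_{l=1}^s|I_l|-4\varepsilon_nL\ge\frac{\beta L}{4M}-4\varepsilon_nL=3\varepsilon_nL.$$
Since $G_s$ has total weight at most $2$, some $k\in I_s$ has $h_k(p_1)\ge\frac32\varepsilon_nL>\varepsilon_nL$. ∎

#### 7.1.1 Proof of Theorem 3.1

If $d_k=0$, then $u_k=u_{k+1}$ and the index $k$ can be deleted. So assume that $N\ge1$ and all $d_k>0$. Put
$$\varepsilon:=\varepsilon_n,\qquad \tau_k:=\sum_{j<k}d_j,\qquad s_k:=\|u_0-u^*\|+\tau_k,\qquad K_k:=\operatorname{conv}\{u^*,u_{k+1},\dots,u_N\}.$$
By (3.1) and separation, there are affine functions $h_k$ with $\|\nabla h_k\|=1$, $h_k(u_k)=cd_k$ and $h_k\le0$ on $K_k$. Thus Lemma 7.1 applies to every initial piece of the sequence. Also $cd_k\le\|u_k-u^*\|\le s_k$, so $s_0>0$ and
$$s_{k+1}\le(2/c)\,s_k.\tag{7.6}$$

Let $N_1$ be the first index with $s_{N_1}\ge2s_0$. Let $N_{l+1}$ be the first index with $s_{N_{l+1}}\ge(2/\varepsilon)s_{N_l}$. Suppose exactly $q\ge0$ of these indices exist. By (7.6),
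$$\tau_N\le s_N\le\big(4/(c\varepsilon)\big)^{q+1}s_0.\tag{7.7}$$
It remains to bound $q$.

We have $\tau_{N_l}\ge s_{N_l}/2$. Lemma 7.1, applied to $u_0,\dots,u_{N_l}$, gives $j_l\le k_l<N_l$ with
$$\operatorname{dist}(u_{j_l},K_{k_l})\ge h_{k_l}(u_{j_l})>\tfrac\varepsilon2s_{N_l}.\tag{7.8}$$
Write $u_{j_l}=u^*+\rho_le_l$ with $\rho_l\ge0$ and $\|e_l\|=1$. Then $\frac\varepsilon2s_{N_l}<\rho_l\le s_{N_l}$.

Let $l'>l$. Then $\rho_{l'}>s_{N_l}\ge\rho_l$. All points $u_j$ with $j\le N_l$ lie within distance $s_{N_l}$ of $u^*$, so $j_{l'}>N_l>k_l$. Therefore $K_{k_l}$ contains the segment $[u^*,u_{j_{l'}}]$, and in particular the point $u^*+\rho_le_{l'}$. By (7.8),
$$\rho_l\|e_l-e_{l'}\|>\tfrac\varepsilon2s_{N_l}\ge\tfrac\varepsilon2\rho_l .$$
The unit vectors $e_1,\dots,e_q$ thus have pairwise distances more than $\varepsilon/2$. Hence $q\le(1+4/\varepsilon)^n$, and (7.7) proves the theorem. ∎

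#### 7.1.2 Proof of Theorem 3.2

Let $\kappa:=b/a\ge1$. We split $\{2,\dots,T\}$ into consecutive *stages* $(p,q]$, beginning with $p=1$. Given $p<T$, let $q$ be the first index in $(p,T]$ at which
$$\text{(I)}\quad S^2:=\sum_{p<t\le q}\delta_t^2\ge2\kappa\delta_p^2\qquad\text{or}\qquad\text{(II)}\quad\delta_q\le\delta_p/2 .$$
If there is no such index, let $q=T$. Call the stage *productive* if (I) holds at $q$, and *idle* otherwise. Its length is $\sum_{p<t\le q}\delta_t$.

If $q>p+1$, then both conditions fail at $p+1,\dots,q-1$. Hence $\delta_p>0$ and $(q-1-p)\delta_p^2/4<2\kappa\delta_p^2$. So every stage has at most $9\kappa$ terms, and by the Cauchy–Schwarz inequality its length is at most $3\sqrt\kappa\,S$.

An idle stage therefore has length at most $5\kappa\delta_p$. Unless it is the last stage, it satisfies (II). So a run of consecutive idle stages starting from $p$ has length at most $10\kappa\delta_p$. A productive stage has $\delta_q\le S$. Together with the idle run that follows it, its length is at most $13\kappa S$.

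Now consider a productive stage and any $z$ with $\psi(z)\le E_q$. By (D3) at $p$, (D2) and (I),
$$b\|z-z^p\|^2\ge E_p-E_q-b\delta_p^2\ge aS^2-\tfrac a2S^2 .$$
Thus $z^p$ is at distance at least $S/\sqrt{2\kappa}$ from the convex set $\{\psi\le E_q\}$. This set contains $z^*$ and all $z^t$ with $q\le t\le T$.

If there is no productive stage, then $\sum_t\delta_t\le11\kappa\delta_1$. Otherwise list the productive stages as $(p_l,q_l]$, $l=0,\dots,N-1$, with corresponding values $S_l$. Then (3.1) holds with
$$u_l:=z^{p_l},\quad u_N:=z^{q_{N-1}},\quad u^*:=z^*,\quad d_l:=13\kappa S_l,\quad c:=\frac1{13\kappa\sqrt{2\kappa}} .$$
Since $\sum_{t\le p_0}\delta_t\le11\kappa\delta_1$, Theorem 3.1 gives
$$\sum_{t=1}^T\delta_t\le11\kappa\delta_1+\sum_{l<N}d_l\le11\kappa\delta_1+\Gamma(n,c)\big(\|z^0-z^*\|+11\kappa\delta_1\big).$$
So we may take $C_0:=11\kappa(1+\Gamma(n,c))$. ∎

#### 7.1.3 Proof of Theorem 3.3

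i) A minimizer $z^*$ satisfies $\psi(z^*)\le\psi(z^T)\le E_T$ for every $T$. Apply Theorem 3.2 and let $T\to\infty$.

ii) Let $z^*$ be the accumulation point, and let $B$ be the ball, with radius $\rho$. Lower semicontinuity and (D2) give $-\infty<\psi(z^*)\le E_t$ for all $t$. Hence $\delta_t\to0$ by (D2).

Choose $\epsilon>0$ with $(2C_0+2)\epsilon<\rho$. Choose $t_0$ such that $\|z^{t_0}-z^*\|\le\epsilon$ and $\delta_t\le\epsilon$ for all $t>t_0$. Then $z^{t_0+1}\in B$.

Suppose $z^{t_0+1},\dots,z^T\in B$. The function equal to $\psi$ on $B$ and to $+\infty$ elsewhere is quasiconvex, and it satisfies (D1)–(D3) for $t_0<t\le T$. Theorem 3.2 gives $\sum_{t_0<t\le T}\delta_t\le2C_0\epsilon$. Therefore $\|z^{T+1}-z^*\|\le(2C_0+2)\epsilon<\rho$. By induction the sequence stays in $B$, and $\sum_{t>t_0}\delta_t\le2C_0\epsilon$. ∎

#### 7.1.4 Proof of Corollary 3.1

We may increase $b$ so that $b\ge a$. Take $E_t:=\psi(z^t)$ and $\delta_t:=\|\Delta z^t\|$. Conditions (D1) and (D2) are immediate. The subgradient inequality gives
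$$\psi(z)\ge\psi(z^t)-b\delta_t\|z-z^t\|\quad\text{for all }z,$$
which implies (D3). By Theorem 3.3, the sequence has finite length and a limit $z^\infty$. Letting $t\to\infty$ in the last inequality and using lower semicontinuity gives $\psi(z)\ge\psi(z^\infty)$ for all $z$. ∎

### 7.2 Proofs of the results in Section 4

Write $\ell_i:=w_ir_i<\sigma_i/2$, $g_i^k:=w_i\nabla f_i(x_i^k)$ and $v_i^k:=x_i^k-y^k=\Delta\pi_i^k/\sigma_i$. For $k\ge2$, define $\mu_k\ge0$ by
$$\mu_k^2:=\|\Delta y^k\|^2+\sum_i\frac{\sigma_i}\sigma\|\Delta x_i^k\|^2 .$$
For $k\ge1$, the optimality condition of the primal update reads $\pi_i^k=-g_i^k$ in CEADMM and $\pi_i^k=-g_i^{k-1}-w_iH_i\Delta x_i^k$ in ICEADMM. In both cases,
$$\|\pi_i^k+g_i^k\|\le2\ell_i\|\Delta x_i^k\|\quad(k\ge1),\qquad\|\Delta\pi_i^k\|\le\ell_i\big(\|\Delta x_i^k\|+2\|\Delta x_i^{k-1}\|\big)\quad(k\ge2).\tag{7.9}$$

The next lemma collects the descent estimates of [1, Appendix]. We include a proof for completeness.

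**Lemma 7.2.** We have $\varphi^k\le\varphi^{k-1}-\frac{\eta\sigma}2\mu_k^2$ for $k\ge2$, and $\varphi^k\ge f(y^k)$ for $k\ge1$.

*Proof.* We follow the three updates that lead from $\mathcal L^{k-1}$ to $\mathcal L^k$.

The aggregation step either leaves $y$ fixed or minimizes a quadratic with Hessian $\sigma I$. It changes $\mathcal L$ by $-\frac\sigma2\|\Delta y^k\|^2$.

In CEADMM, client $i$ minimizes a $(\sigma_i-\ell_i)$-strongly convex function, which lowers $\mathcal L$ by at least $\frac{\sigma_i-\ell_i}2\|\Delta x_i^k\|^2$. In ICEADMM, it minimizes a $\sigma_i$-strongly convex majorant that is exact at $x_i^{k-1}$, which lowers $\mathcal L$ by at least $\frac{\sigma_i}2\|\Delta x_i^k\|^2$.

The dual update of client $i$ raises $\mathcal L$ by $\|\Delta\pi_i^k\|^2/\sigma_i$. In CEADMM this is at most $\frac{\ell_i^2}{\sigma_i}\|\Delta x_i^k\|^2$. In ICEADMM, (7.9) bounds it by $\frac{\ell_i^2}{\sigma_i}(3\|\Delta x_i^k\|^2+6\|\Delta x_i^{k-1}\|^2)$. Adding the three changes proves the first claim.

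For the second claim, smoothness gives $|w_if_i(x_i^k)-w_if_i(y^k)-\langle g_i^k,v_i^k\rangle|\le\frac{\ell_i}2\|v_i^k\|^2$. Since $\ell_i<\sigma_i/2$,
$$\sum_i\frac{\sigma_i}4\|v_i^k\|^2\le\mathcal L^k-f(y^k)-\sum_i\langle\pi_i^k+g_i^k,v_i^k\rangle\le\sum_i\frac{3\sigma_i}4\|v_i^k\|^2.\tag{7.10}$$
In CEADMM the inner products vanish. In ICEADMM, (7.9) and Young's inequality give
$$\langle\pi_i^k+g_i^k,v_i^k\rangle+\frac{\sigma_i}4\|v_i^k\|^2\ge-\frac{4\ell_i^2}{\sigma_i}\|\Delta x_i^k\|^2,$$
and the extra term in $\varphi^k$ compensates for the right-hand side. ∎

We now observe the algorithm at every second communication round. Put
$$j_t:=2tk_0+1,\qquad z^t:=y^{j_t},\qquad E_t:=\varphi^{j_t},\qquad\delta_t:=\Big(2\sum_{j_{t-1}<k\le j_t}\mu_k^2\Big)^{1/2}.$$

**Lemma 7.3.** Conditions (D1)–(D3) hold for $\psi=f$ with $a=\eta\sigma/4$ and $b=5\sigma$. Moreover, for $t\ge1$,
$$\sum_{j_{t-1}<k\le j_t}\|\Delta y^k\|\le\delta_t,\qquad\sum_{j_{t-1}<k\le j_t}\mu_k\le\sqrt{k_0}\,\delta_t,\tag{7.11}$$
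$$\max\{\|\nabla F(X^{j_t})\|,\|\nabla f(z^t)\|\}\le3\sigma\delta_t,\qquad E_t-f(z^t)\le3\sigma\delta_t^2.\tag{7.12}$$

*Proof.* The window $(j_{t-1},j_t]$ has $2k_0$ indices, and $y$ changes at no more than two of them. The Cauchy–Schwarz inequality gives (7.11), and hence (D1). Lemma 7.2 gives (D2).

Let $k=j_t$ and $V:=(\sum_i\frac{\sigma_i}\sigma\|v_i^k\|^2)^{1/2}$. Both $k$ and $k-1$ lie in the window. So $\mu_k\le\delta_t$, and (7.9) gives $V\le\mu_k+\mu_{k-1}\le\delta_t$.

The point $y^k$ comes from an aggregation, so $\sigma y^k=\sum_i(\sigma_ix_i^{k-1}+\pi_i^{k-1})$. Summing the dual updates then gives
$$\sum_i\pi_i^k=\sum_i\sigma_i\Delta x_i^k.\tag{7.13}$$
By (7.9) and (7.13),
$$\|\nabla F(X^k)\|=\Big\|\sum_ig_i^k\Big\|\le\sum_i(2\ell_i+\sigma_i)\|\Delta x_i^k\|\le2\sigma\mu_k .$$
Also $\|\nabla f(y^k)-\nabla F(X^k)\|\le\sum_i\ell_i\|v_i^k\|\le\sigma V/2$. This proves the first part of (7.12).

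In ICEADMM we have $6\ell_i^2/\sigma_i\le\sigma_i/3$. So for both algorithms, (7.9) and (7.10) give
$$\varphi^k-f(y^k)\le\sigma\big(\mu_kV+\tfrac34V^2+\tfrac13\mu_k^2\big)\le3\sigma\delta_t^2 .$$
Finally, $\nabla f$ is $(\sigma/2)$-Lipschitz. For every $z$, (7.12) yields
$$f(z)\ge E_t-3\sigma\delta_t^2-3\sigma\delta_t\|z-z^t\|-\tfrac\sigma4\|z-z^t\|^2\ge E_t-5\sigma\delta_t^2-5\sigma\|z-z^t\|^2,$$
which is (D3). ∎

#### 7.2.1 Proof of Theorem 4.1 and Corollary 4.1

Since $E_t\ge f^*$, condition (D2) gives $\delta_t\to0$ and $\delta_1^2\le4(\varphi^1-f^*)/(\eta\sigma)$.

In case i), apply Theorem 3.2 with $z^*=x^*$ and $b/a=20/\eta$. Letting $T\to\infty$, we get
$$\sum_{t\ge1}\delta_t\le CR,\qquad C:=2C_0/\sqrt\eta.\tag{7.14}$$
With (7.11), this is the stated length bound.

In case ii), (7.11) and $\delta_t\to0$ show that $\{z^t\}$ and $\{y^k\}$ have the same accumulation points. So Theorem 3.3 ii) gives $\sum_t\delta_t<\infty$.

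In both cases $\sum_k\mu_k<\infty$ by (7.11). Hence $\{y^k\}$ and $\{X^k\}$ have finite length, and so does $\{\Pi^k\}$ by (7.9). Furthermore $x_i^k-y^k=\Delta\pi_i^k/\sigma_i\to0$, and $\pi_i^k+g_i^k\to0$ by (7.9). By (7.13), $\sum_i\pi_i^{j_t}\to0$. The limit is therefore stationary. If $f$ is convex, case i) applies and the limit is optimal, which proves the corollary. ∎

#### 7.2.2 Proof of Theorem 4.2

Let $T:=\lfloor(k-1)/(2k_0)\rfloor\ge1$. Then $j_T\le k\le4k_0T$.

i) By (7.14), $\min_{t\le T}\delta_t\le CR/T$. Since $\sum_{T/2<t\le T}\delta_t\to0$, this minimum is also $o(1/T)$. Both claims now follow from (7.12).

ii) The limit $y^\infty$ minimizes $f$, and $\|z^t-y^\infty\|\le\sum_{s>t}\delta_s$. Convexity, (7.12) and (7.14) give
$$0\le E_t-f^*\le3\sigma\delta_t^2+3\sigma\delta_t\sum_{s>t}\delta_s\le3\sigma CR\,\delta_t .$$
So the nonincreasing sequence $\{E_t-f^*\}_{t\ge1}$ has sum at most $3\sigma C^2R^2$. It follows that $E_T-f^*\le3\sigma C^2R^2/T$ and $E_T-f^*=o(1/T)$. Finally, $f(y^k)\le\varphi^k\le E_T$. ∎

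### 7.3 Proof of Theorem 5.1

We start from a long trajectory of a quadratic with geometrically spaced eigenvalues, a device also used in [24]. We then add perturbations that cancel in the sum but turn this length into sideways motion.

*Step 1: the recursion.* Initialize $\pi_i^0=-\frac12\nabla f_i(x_i^0)$. Then $\pi_i^k=-\frac12\nabla f_i(x_i^k)$ for all $k$, and CEADMM reads
$$y^{k+1}=\tfrac12\sum_{i=1}^2\big(x_i^k-\nabla f_i(x_i^k)\big),\qquad x_i^{k+1}+\nabla f_i(x_i^{k+1})=y^{k+1}+\nabla f_i(x_i^k).\tag{7.15}$$
The local problems are strongly convex, so these equations determine the iterates uniquely.

*Step 2: a long trajectory.* Write points of $\mathbb R\times\ell_2$ as $x=(\xi,p)$. Let $\theta<1/24$ be the reciprocal of a positive integer, to be chosen below. Put
$$Q:=\operatorname{diag}(\theta2^{-j})_{j\ge1},\qquad p^0:=(1/j)_{j\ge1},\qquad p^k:=(I+Q)^{-k}p^0,\qquad s_k:=\|Qp^k\|.$$
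Then $s_k$ decreases to $0$, $s_{k+1}\ge s_k/2$, and $\|p^k-p^{k+1}\|=s_{k+1}$. For each of the $2^j/\theta$ indices $k\in(2^j/\theta,2^{j+1}/\theta]$, coordinate $j$ shows that $s_k\ge\theta2^{-j}e^{-2}p_j^0$. Hence
$$\sum_{k\ge1}s_k\ge e^{-2}\sum_jp_j^0,\tag{7.16}$$
and this sum is infinite.

For signs $\epsilon_k\in\{\pm1\}$, let $\xi_0=\beta_0=\gamma_0=0$ and, for $k\ge1$,
$$\beta_k:=-(-1)^k\theta(s_k+s_{k-1}),\qquad\gamma_k:=\epsilon_k\theta^2(s_k+s_{k-1}),\qquad\xi_k:=\xi_{k-1}+\gamma_k.$$
Use the sign $+1$ until $\xi_k\ge1$, then $-1$ until $\xi_k\le0$, and so on. By (7.16) there are infinitely many switches. Also $|\xi_k|\le2$, $\gamma_k\to0$ and $|\beta_k|\le3\theta s_k<s_k/8$.

Let $c^k:=(\xi_k,p^k)$. Each coordinate of $p^k$ is monotone in $k$, so $\|c^k-c^l\|\ge s_{k+1}\ge s_k/2$ for $l>k$. The closed balls of radius $s_k/5$ about the points $c^k$ are therefore disjoint.

*Step 3: the losses.* Fix a smooth radial function $\chi$ that equals $1$ for $\|x\|\le1/8$ and $0$ for $\|x\|\ge1/5$. Define
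$$\phi(x):=\sum_{k\ge0}(-1)^k\theta\,\chi\Big(\frac{x-c^k}{s_k}\Big)\Big(s_k(\xi-\xi_k)+\frac{\epsilon_k}2(\xi-\xi_k)^2\Big).$$
The terms have disjoint supports. By scaling, their Hessians are bounded by $A\theta$ for an absolute constant $A$. Since $s_k\to0$, the series and its gradient converge uniformly. Thus $\nabla\phi$ is $A\theta$-Lipschitz.

Let $B$ be the ball of radius $4$ about the origin, and set
$$f(x):=\tfrac12\langle Qp,p\rangle+\tfrac\theta2\operatorname{dist}(x,B)^2,\qquad f_1:=f+\phi,\qquad f_2:=f-\phi .$$
The overall loss $f$ is convex, is minimized at $0$ and has bounded level sets. Choose $\theta$ with $(A+2)\theta\le r$. Then $\nabla f_1$ and $\nabla f_2$ are $r$-Lipschitz.

*Step 4: the iterates.* We claim that $x_i^k=(\xi_k\pm\beta_k,p^k)$ solves (7.15), with the upper sign for $i=1$ and the lower sign for $i=2$. These points lie in $B$ and at distance less than $s_k/8$ from $c^k$. Since $(-1)^k\theta\epsilon_k\beta_k=-\gamma_k$,
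$$\nabla f_i(x_i^k)=\big(\pm(-1)^k\theta s_k-\gamma_k,\ Qp^k\big).$$
The first equation of (7.15) gives $y^{k+1}=(\xi_k+\gamma_k,\ p^k-Qp^k)$. Both sides of the second equation then equal $(\xi_k\pm(-1)^k\theta s_k,\ p^k)$, which proves the claim.

The first coordinate of $y^k$ has upper limit at least $1$ and lower limit at most $0$. So $\{y^k\}$ does not converge weakly, which proves i).

*Step 5: finite dimensions.* Repeat the construction on $\mathbb R\times\mathbb R^{n-1}$ with $p^0=(1,\dots,1)/\sqrt{n-1}$. Take all signs equal to $+1$ and omit the distance term from $f$. Then $\|x_i^0\|=1$ and $\|\pi_i^0\|\le1$. The sequence $\{y^k\}$ converges by Theorem 4.1. By (7.16), the first coordinate of its limit is
$$\sum_{k\ge1}\gamma_k\ge2\theta^2\sum_{k\ge1}s_k\ge2e^{-2}\theta^2\sqrt{n-1}.$$
This proves ii) with $c_r=2e^{-2}\theta^2$. ∎
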